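\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Path Diversity under a Deadline:\\ Loss Exponents of Streaming Codes\\ and the Entropy Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coding a stream across many independent paths makes the probability of missing a deadline exponentially small in the number of paths. The exponent is known for \textit{Maximum Distance Separable} (MDS) block codes with evenly spaced packets. This paper studies the best exponent over \textit{all} causal codes and schedules, without feedback and with no limit on the packet length. Paths come in independent, identically distributed groups. Inside a group, losses follow any stationary law under which total loss is possible. We prove upper and lower bounds, both given by an optimization over the entropy region of one group. The bounds coincide for a deadline of one slot. For longer deadlines, they coincide on independent Gilbert-Elliott paths that lose exactly the packets sent in the bad state, and on all sufficiently close laws. For the Gilbert-Elliott paths the exponent is found in closed form, and it is attained by MDS codes whose schedule is heavier at both ends of the window. In general, if the best MDS schedule uses every packet of the window, it is optimal among all codes \textit{iff} an explicit linear information inequality holds. The inequality fails on identical independent paths whose bad state loses only some packets, at every rate below capacity and every deadline of three or more slots. Finally, nonlinear codes beat all linear codes on certain Markov groups of six correlated paths, and for Markov groups of arbitrary size it is undecidable whether the exponent meets the sphere-packing bound.
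\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{eal-time} applications often cannot wait for retransmissions, and a single loss burst may cover most of their delay budget. \textit{Path diversity} addresses this by spreading \textit{Forward Error Correction} (FEC) over several routes~\cite{Nguyen}. Fashandi, Oveis Gharan and Khandani~\cite{Fashandi} have quantified the gain. They send an MDS block over $L$ independent Gilbert-Elliott paths, with evenly spaced packets on each path. At a fixed delay, the rate grows linearly in $L$ while the probability of irrecoverable loss falls exponentially, and they find the rate allocation with the largest exponent. Their exponent belongs to one architecture. It leaves open how much reliability the paths themselves can offer at a given rate and deadline.

Two freedoms are unused in that architecture. The first is the schedule. Reference~\cite{Kurant} poses the scheduling problem for multipath FEC with unequal propagation times. It proves that even spacing is optimal for repetition codes, and observes numerically that it is not optimal for a $[4,3]$ code. The second freedom is coding across messages. \textit{Streaming codes} of this kind are rate-optimal against bursts and against sliding-window adversaries~\cite{Martinian,Badr,Fong}. On random channels, references~\cite{Vajha,Su,Huang} evaluate particular families of such codes. Leong and Ho~\cite{Leong} prove that coding each message separately is optimal against several adversaries, and point out that it is not known in general when this is so. Reference~\cite{Leong2} bounds the performance of time-invariant codes under independent erasures. The closest result to ours is due to Khisti and Draper~\cite{Khisti}. They find the diversity-multiplexing tradeoff of all streaming codes over independently fading blocks, and show that interleaving attains it. Their channel has no memory from one block to the next.

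In this work, both freedoms are allowed on paths with memory. We reduce an arbitrary code on $L$ groups of paths to a single entropy function $h$ on the packets of one group. Conversely, every $h$ that obeys a few linear constraints is turned into a code. This gives two bounds on the optimal exponent (Theorem I). For a deadline of one slot the constraints are vacuous, so the exponent is determined for every loss law in our model.

The bounds also meet for the paths of~\cite{Fashandi}, at every deadline (Theorem II). Suppose a path leaves its good and bad states at the rates $\mu_g$ and $\mu_b$, and has the loss rate $\pi=\mu_g/(\mu_g+\mu_b)$. With the coding overhead $\alpha>\pi$ and $\Delta$ seconds available for transmission, its contribution to the optimal exponent tends, for short slots, to
\begin{equation}
\alpha\log\frac{\alpha}{\pi}+(1-\alpha)\log\frac{1-\alpha}{1-\pi}
+\Delta\left(\sqrt{\alpha\mu_b}-\sqrt{(1-\alpha)\mu_g}\right)^2 .
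\label{eq:cont}
\end{equation}
MDS codes attain the optimum, but with an uneven schedule.

This simple answer depends on the model. We give a necessary and sufficient condition for separate MDS coding to be optimal, valid when its best schedule uses the whole window (Theorem III). The condition already fails if the bad state lets some packets through and the deadline is at least three slots. For correlated Markov paths, the whole entropy region is needed (Theorem IV). Hence linear codes are insufficient, and by a theorem of Yashfe~\cite{Yashfe} a natural question about the exponent is undecidable. Insufficiency of linear codes, and embeddings of the entropy region, are known for networks with many sources and receivers~\cite{DFZ,ChanGrant}. Here they arise with one source and one receiver. For deadlines of two or more slots and a general loss law, we do not prove that the two bounds meet.

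Section~\ref{sec:model} sets up the model. Section~\ref{sec:info} introduces the entropy functions that describe a code. The optimal exponent is analyzed in section~\ref{sec:perf}, and section~\ref{sec:sub} compares it with block codes and linear codes. Section~\ref{sec:conc} contains the conclusion. Proofs are collected in the appendices.

\section{System Modeling and Formulation}
\label{sec:model}

\subsection{End-to-End Channel Model}
Time is divided into slots $t=1,2,\dots$. There are $L$ groups of $J$ paths each. In slot $t$, path $j$ of group $i$ carries a packet $X_{i,j,t}$, which is either delivered or erased. The loss processes of the groups are i.i.d., stationary in $t$, and independent of the source. Inside a group, losses may be dependent across both paths and slots.

Taking $J=1$ gives $L$ identical independent paths. Independent paths inside a group give the path types of~\cite{Fashandi}, and dependent ones describe shared bottlenecks. A group can also stand for one physical path that carries $J$ packets per video frame, a slot being one frame period.

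A message arriving in slot $t$ can be helped by the packets sent on path $j$ up to slot $t+T_j$. The integer $T_j\ge0$ is the deadline, net of the propagation time of that path. We define the \textit{window} $\cW$ and its early part $\cV$ as
\[
\cW=\{(j,s):1\le j\le J,\ 0\le s\le T_j\},\qquad \cV=\{(j,s)\in\cW: s<T_j\}.
\]
The \textit{pattern} of group $i$ at time $t$ is the set $A_i$ of all $(j,s)\in\cW$ for which $X_{i,j,t+s}$ is delivered. Its law is denoted by $P$. We assume $P(\emptyset)>0$ throughout.

\subsection{Streaming FEC Model}
Logarithms are natural. We fix a source rate $R>0$ per group and path rates $S_j>0$.

\textbf{Definition I.} A \textit{code} has a unit of length $r\ge1$, chosen freely by the designer. The messages $M_1,M_2,\dots$ are independent and uniform on a finite set of size at least $e^{rRL}$. Each $X_{i,j,t}$ is a function of $M^t=(M_1,\dots,M_t)$ and takes at most $e^{rS_{i,j,t}}$ values, where
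\begin{equation}
\limsup_{N\to\infty}\frac1{NL}\sum_{t=1}^N\sum_{i=1}^L S_{i,j,t}\le S_j,\qquad 1\le j\le J.
\label{eq:bw}
\end{equation}
The decoder estimates $M_t$ from the outputs of each path $j$, in every group, up to slot $t+T_j$. The code is \textit{linear} if the messages range over a vector space over a finite field and the packets are linear functions of them.

The probability of irrecoverable loss, $P_E$, is the upper limit as $N\to\infty$ of the average error probability of the first $N$ messages. The object of this paper is
\[
E(R)=\liminf_{L\to\infty}-\frac1L\log\inf_{\text{codes}}P_E .
\]
Restricting the infimum to linear codes defines $E_{lin}(R)$. All our upper bounds also hold with $\limsup$ in place of $\liminf$.

\subsection{Block Codes and the Scheduling Problem}
We speak of a \textit{block code} if every packet is a concatenation of segments, each depending on one message only. These are the intrasession codes of~\cite{Leong}. Their best exponent is denoted by $E_B(R)$.

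A \textit{schedule} is a function $w\ge0$ on $\cW$ with $\sum_s w(j,s)=S_j$ for each $j$. Given $w$, we encode each $M_t$ by its own MDS code and place a segment of length $rw(j,s)$ in $X_{i,j,t+s}$, for every $i$. Rounding is negligible for large $r$. Each packet is shared by the $T_j+1$ messages in flight, so the load on every path is constant whatever the shape of $w$. With $w(A)=\sum_{a\in A}w(a)$, a message is lost when $\sum_i w(A_i)<RL$. By Cram\'er's theorem~\cite{Dembo}, the exponent of this scheme is
\begin{equation}
\max_{\theta\ge0}\left[-\theta R-\log\E_P\{e^{-\theta w(A)}\}\right].
\label{eq:block}
\end{equation}
The even spacing of~\cite{Fashandi} corresponds to $w(j,s)=S_j/(T_j+1)$.

\section{Information Carried by a Loss Pattern}
\label{sec:info}

All set functions below vanish on the empty set, and $h(a)$ stands for $h(\{a\})$. A \textit{polymatroid} is a non-decreasing submodular set function. A set function is \textit{modular} if $h(B)=\sum_{a\in B}h(a)$. The \textit{entropy function} of finitely valued random variables $(Z_a)_{a\in\cV}$ is $B\mapsto H(Z_B)$. The closure of the set of entropy functions is the \textit{entropy region} $\Gamma(\cV)$. We use the following known facts.
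\begin{enumerate}
\item[F1)] $\Gamma(\cV)$ is a convex cone of polymatroids and contains the non-negative modular functions. Membership is preserved by restriction to a subset and by conditioning, $h\mapsto h(\cdot\cup C)-h(C)$; see~\cite{ZY} and~\cite[Lemma 1]{MC}.
\item[F2)] If $h\in\Gamma(\cV)$, then its \textit{tight part} $B\mapsto h(B)-\sum_{a\in B}[h(\cV)-h(\cV\setminus\{a\})]$ is in $\Gamma(\cV)$~\cite[Theorem 1]{MC}.
\item[F3)] Positive multiples of those entropy functions for which each $Z_a$ is uniform on its alphabet are dense in $\Gamma(\cV)$~\cite[Theorem 4.1]{ChanYeung}.
\end{enumerate}

A pattern $A\subseteq\cW$ gives two subsets of $\cV$,
\[
A^-=A\cap\cV,\qquad A^+=\{(j,s-1):(j,s)\in A,\ s\ge1\}.
\]
The second is the pattern as seen from the next slot. For a set function $h$ on $\cV$, we define
\begin{equation}
f_h(A)=\sum_{j=1}^J S_j\one\{(j,T_j)\in A\}+h(A^-)-h(A^+).
\label{eq:f}
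\end{equation}
One may think of $h(B)$ as the room still free in the packets $B$ once the earlier messages are fixed. Then $f_h(A)$ is the room available to the present message minus the room it leaves to later ones.

Two compact convex sets of functions are needed:
\begin{align}
\cH&=\{h\in\Gamma(\cV):\ h(j,s)\le S_j\text{ for all }(j,s)\in\cV\},\label{eq:H}\\
\cH_0&=\{h\in\cH:\ h(j,s-1)\le h(\cV)-h(\cV\setminus\{(j,s)\})\text{ for all }j\text{ and }1\le s<T_j\}.\label{eq:H0}
\end{align}
A schedule $w$ gives the modular function $h_w\in\cH_0$ with $h_w(j,s)=\sum_{s'\le s}w(j,s')$, and $f_{h_w}(A)=w(A)$. If $w>0$ everywhere, all the inequalities displayed in~\eqref{eq:H} and~\eqref{eq:H0} are strict at $h_w$.

For $\theta\ge0$, let
\[
\Psi(\theta,h)=-\theta R-\log\E_P\{e^{-\theta f_h(A)}\},\qquad
P_{\theta,h}(A)=\frac{P(A)e^{-\theta f_h(A)}}{\E_P\{e^{-\theta f_h}\}}.
\]
We have $\Psi(0,h)=0$ and $\Psi(\theta,h)\le-\theta R-\log P(\emptyset)$. Hence all the maxima below are attained, with $\theta\le-\log P(\emptyset)/R$.

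\textbf{Definition II.} A law $Q$ on patterns is \textit{balanced} if $A^-$ and $A^+$ have the same distribution under $Q$. The \textit{throughput} of a law $Q$ is $c(Q)=\sum_jS_jQ\{(j,T_j)\in A\}$. With $D$ denoting relative entropy, the \textit{sphere-packing bound} is
\[
E_{sp}(R)=\min\{D(Q\|P):\ Q\text{ balanced},\ c(Q)\le R\}.
\]

\textbf{Lemma I.} Let $\theta\ge0$, let $h$ be any set function on $\cV$, and let $Q\ll P$.
\begin{enumerate}
\item $\Psi(\theta,h)=D(Q\|P)+\theta(\E_Q\{f_h\}-R)-D(Q\|P_{\theta,h})$.
\item If $Q$ is balanced and $c(Q)\le R$, then $\Psi(\theta,h)\le D(Q\|P)$. When $c(Q)=R$, equality holds \textit{iff} $P_{\theta,h}=Q$.
\item If $P$ has full support, $\theta>0$ and $P_{\theta',h'}=P_{\theta,h}$, then $(\theta',h')=(\theta,h)$.
\end{enumerate}
See appendix~\ref{app:L1} for the proof.

\section{Performance Analysis of Streaming FEC on Multiple Paths}
\label{sec:perf}

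\subsection{General Paths}

\textbf{Theorem I.} For every stationary loss law with $P(\emptyset)>0$, all deadlines, and every $R>0$,
\begin{equation}
\max_{\theta\ge0,\ h\in\cH_0}\Psi(\theta,h)\ \le\ E(R)\ \le\ \max_{\theta\ge0,\ h\in\cH}\Psi(\theta,h)\ \le\ E_{sp}(R).
\label{eq:main}
\end{equation}
In particular, if $T_j\le1$ for all $j$, then $\cH_0=\cH$ and
\begin{equation}
E(R)=\max_{\theta\ge0,\ h\in\cH}\left[-\theta R-\log\E_P\{e^{-\theta f_h(A)}\}\right].
\label{eq:exact}
\end{equation}
Moreover, for all deadlines, $E_B(R)$ is the maximum of~\eqref{eq:block} over schedules. Appendix~\ref{app:T1} contains the proof.

\textbf{Remark I.} The upper bound allows nonlinear and time-varying codes with unlimited memory, coding across all groups, and packet sizes that vary subject to~\eqref{eq:bw}. The codes for the lower bound respect the rate $S_j$ in every single slot.

\textbf{Remark II.} When a slot is a frame period and a group is one physical path, equation~\eqref{eq:exact} covers frames that are due by the end of the next period. No Markov assumption is made on the losses.

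\subsection{A Single Gilbert-Elliott Path}
By a \textit{Gilbert-Elliott path} we mean the model of~\cite{Fashandi}. A stationary two-state chain leaves the good state at rate $\mu_g>0$ and the bad state at rate $\mu_b>0$, and a packet is lost exactly when it is sent in the bad state. With slots of $\tau$ seconds, the loss indicators $x_s$ form a Markov chain with
\[
p(1|0)=\pi(1-\rho),\qquad p(1|1)=\pi+(1-\pi)\rho,\qquad \rho=e^{-(\mu_g+\mu_b)\tau}.
\]
Let the deadline be $T\ge1$ and let $\pi<\alpha<1$. We define $\xi>0$ by
\begin{equation}
e^{\xi}\,\frac{z_1}{z_0}=\frac{\alpha(1-\pi)}{\pi(1-\alpha)},\qquad z_x=p(0|x)+p(1|x)e^{\xi},
\label{eq:xi}
\end{equation}
which is a quadratic equation in $e^\xi$. Then we put
\begin{equation}
\lambda=\xi-\log\frac{z_1}{z_0},\qquad l(\alpha)=2\xi+(T-1)\lambda,\qquad
u(\alpha)=\alpha\, l(\alpha)+\log\frac{1-\alpha}{1-\pi}-T\log z_0 .
\label{eq:u}
\end{equation}
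For $\alpha\le\pi$, we set $l(\alpha)=u(\alpha)=0$.

\textbf{Lemma II.} Equation~\eqref{eq:xi} has a unique positive root, and $0<\lambda<\xi$. On $(\pi,1)$, the function $l$ increases continuously and strictly from $0$ to $\infty$. The law
\begin{equation}
Q_\alpha(x_0,\dots,x_T)\ \propto\ P(x_0,\dots,x_T)\exp\Big(\xi x_0+\lambda\sum_{s=1}^{T-1}x_s+\xi x_T\Big)
\label{eq:tilt}
\end{equation}
is that of a stationary Markov chain with loss rate $\alpha$, and $D(Q_\alpha\|P)=u(\alpha)$. As $\tau\to0$ with $T\tau\to\Delta$, $u(\alpha)$ tends to~\eqref{eq:cont}. The lemma is proved in appendix~\ref{app:L2}.

\subsection{Multiple Gilbert-Elliott Paths}

\textbf{Theorem II.} Let each group consist of $J$ independent Gilbert-Elliott paths with deadlines $T_j\ge1$. The quantities of path $j$ carry the index $j$.
\begin{enumerate}
\item For $0<R<\sum_jS_j(1-\pi_j)$, there are unique $\theta>0$ and $\alpha_j\in(\pi_j,1)$ with $l_j(\alpha_j)=\theta S_j$ and $\sum_jS_j(1-\alpha_j)=R$. We have
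\[
E(R)=E_B(R)=\sum_{j=1}^Ju_j(\alpha_j).
\]
With $\xi_j$ and $\lambda_j$ evaluated at $\alpha_j$, the only optimal schedule is
\begin{equation}
w(j,0)=w(j,T_j)=\frac{\xi_j}{\theta},\qquad w(j,s)=\frac{\lambda_j}{\theta}\quad(0<s<T_j).
\label{eq:w}
\end{equation}
\item Suppose only the total rate $S=\sum_jS_j$ is fixed, paths may be left unused, and the overhead $\alpha=1-R/S$ exceeds $\min_j\pi_j$. Then the largest exponent over all rate allocations and codes is $\sum_ju_j(\alpha)$. It is attained by $S_j=S\,l_j(\alpha)/\sum_kl_k(\alpha)$.
\end{enumerate}

\textbf{Corollary I.} Fix the paths, rates and deadlines of Theorem II(1), and let $P_0$ be their pattern law. Equation~\eqref{eq:exact} holds for every stationary loss process whose pattern law lies in a sufficiently small neighborhood of $P_0$.

Both statements are proved in appendix~\ref{app:T2}.

\textbf{Remark III.} Since $\lambda_j<\xi_j$, even spacing is strictly suboptimal as soon as a path in use has $T_j\ge2$. The threshold rule of~\cite{Fashandi}, that a path should be used \textit{iff} $\pi_j<\alpha$, remains valid when all codes are allowed. For the parameters $\mu_g\Delta=0.2$, $\pi=0.015$ and $\alpha=0.1$ used there, expression~\eqref{eq:cont} is about $0.63$ per path. With short slots, about $9\%$ of each codeword is sent in the first slot of its window, and as much in the last.

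\textbf{Remark IV.} The factor multiplying $\Delta$ in~\eqref{eq:cont} is the classical Donsker-Varadhan rate of a two-state chain. The shape of~\eqref{eq:w} recalls Grenander's estimator for the mean of an Ornstein-Uhlenbeck process, which also has masses at both endpoints~\cite{Grenander}. Here the end masses make the dominant loss event stationary, and this is why coding across messages cannot help.

\section{Suboptimality of Block Codes and Linear Codes}
\label{sec:sub}

We first decide when separate MDS coding is enough. The test needs only the solution of the scheduling problem, which is a finite-dimensional concave program in the variables $\theta w(j,s)$.

\textbf{Theorem III.} Let $(\theta,w)$ maximize $\Psi(\theta,h_w)$ over $\theta\ge0$ and schedules $w$. Assume that $\theta>0$ and that $w>0$ everywhere, and let $Q=P_{\theta,h_w}$. Then $E(R)=E_B(R)$ \textit{iff}
\begin{equation}
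\sum_{A\subseteq\cW}Q(A)\,H(Z_{A^-})\ \le\ \sum_{A\subseteq\cW}Q(A)\,H(Z_{A^+})
\label{eq:ineq}
\end{equation}
for all finitely valued random variables $(Z_a)_{a\in\cV}$. If $P$ is invariant under the time reversal $(j,s)\mapsto(j,T_j-s)$, this holds \textit{iff} $Q$ is balanced. See appendix~\ref{app:T3} for the proof.

In Gilbert's original model~\cite{Gilbert}, no packet is lost in the good state, and packets sent in the bad state are lost independently with a probability $\beta$. Theorem II covers $\beta=1$. The next corollary, proved in appendix~\ref{app:C2}, shows that this value is exceptional.

\textbf{Corollary II.} Let $J=1$, and let the paths follow Gilbert's model with $0<\beta<1$. For every deadline $T\ge3$ and every rate $0<R<S_1(1-\beta\pi)$, we have $E(R)>E_B(R)$.

One may still hope that a simple part of the entropy region suffices in~\eqref{eq:exact}. The next theorem rules this out.

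\textbf{Theorem IV.} Let $g$ be a non-zero integer-valued polymatroid on $\{1,\dots,n\}$, where $n\ge2$. Take $J=n+2$ and $T_j=S_j=1$. From $g$, one can compute a rational rate $R$ and a stationary Markov chain on the sets of working paths of a group, with positive rational transition probabilities, such that
\[
E(R)=E_{sp}(R)\quad\textit{iff}\quad g\in\Gamma(\{1,\dots,n\}).
\]

\textbf{Corollary III.} Consider Markov groups with positive rational transition probabilities, $T_j=S_j=1$, and rational $R$.
\begin{enumerate}
\item There is such an instance with $J=6$ and $E_{lin}(R)<E(R)$.
\item No algorithm decides, for every such instance with arbitrary $J$, whether $E(R)=E_{sp}(R)$.
\end{enumerate}
The theorem and the corollary are proved in appendix~\ref{app:T4}.

\textbf{Remark V.} The second statement concerns exact equality. It does not exclude numerical approximation of $E(R)$.

\section{Conclusion}
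\label{sec:conc}
We have studied the largest loss exponent that path diversity can provide to a stream with a deadline, without feedback and with unrestricted packet length. It lies between two optimizations over the entropy region of one group of paths. They agree for a deadline of one slot, and for longer deadlines at and near independent Gilbert-Elliott paths. On those paths, MDS codes with extra weight at both ends of the window are optimal among all codes. On other loss processes, coding across messages, and even nonlinear coding, increases the exponent. The exact exponent for a general loss law and a deadline of two or more slots remains open.

\appendices

\section{Proof of Lemma I}
\label{app:L1}
\noindent 1) By the definition of $P_{\theta,h}$,
\[
D(Q\|P_{\theta,h})=D(Q\|P)+\theta\E_Q\{f_h\}+\log\E_P\{e^{-\theta f_h}\},
\]
which rearranges to the claim.

\noindent 2) For balanced $Q$, the last two terms of~\eqref{eq:f} have equal means. Thus $\E_Q\{f_h\}=c(Q)$, and part 1 applies.

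\noindent 3) Since $f_h(\emptyset)=0$, the law $P_{\theta,h}$ determines $\theta f_h(A)$ for every $A$. Since $f_h(\cW)=\sum_jS_j$, it determines $\theta$, and hence $f_h$. For $B\subseteq\cV$, we have $h(B)=f_h(B)+h(B^+)$. Repeating the map $B\mapsto B^+$ leads to the empty set, so $f_h$ determines $h$.

\section{Proof of Theorem I}
\label{app:T1}
\textbf{Sketch of the proof:} For the upper bound, the decoder is given all earlier messages and the result is averaged over time, in the spirit of~\cite{Sahai,Khisti,Leong}. We then pass from $L$ groups to one by changing a single group at a time, as in the sum identity of Csisz\'ar and K\"orner~\cite{CK}. A change of measure and a minimax argument finish this part. For the lower bound, we use a form of block Markov superposition coding~\cite{CEG}. Each message selects correlated symbols for itself and a mask that is added to the symbols of the next message. A low-rate side stream stops error propagation.

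\textbf{Proof:} The last inequality in~\eqref{eq:main} is Lemma I(2). We prove the other two.

\subsection*{1) Upper bound}
Fix a code and any law $Q\ll P$, balanced or not.

\textit{Step 1: one message.} For $\bA=(A_1,\dots,A_L)$, let $X_t[\bA]$ be the collection of the packets $X_{i,j,t+s}$ with $(j,s)\in A_i$. Let $\bA^\pm=(A_1^\pm,\dots,A_L^\pm)$ and
\[
\phi_t(\bA)=\frac1rH(X_t[\bA]\mid M^{t-1}).
\]
Let $\epsilon_t(\bA)$ be the least probability of error in estimating $M_t$ from $(M^{t-1},X_t[\bA])$. Fix a realization of the losses whose patterns at time $t$ are $\bA$. Everything seen by the actual decoder is then a function of $(M^{t-1},X_t[\bA])$. Hence its error probability for $M_t$ is at least $\E_{P^L}\{\epsilon_t\}$. Moreover,
\begin{align}
RL(1-\epsilon_t(\bA))-1&\stackrel{(a)}{\le}\frac1rI(M_t;X_t[\bA]\mid M^{t-1})
\stackrel{(b)}{=}\phi_t(\bA)-\phi_{t+1}(\bA^+)\nonumber\\
&\stackrel{(c)}{\le}\sum_{i,j}S_{i,j,t+T_j}\one\{(j,T_j)\in A_i\}+\phi_t(\bA^-)-\phi_{t+1}(\bA^+),
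\label{eq:fano}
\end{align}
where $(a)$ is Fano's inequality with $r\ge1$, $(b)$ holds because the packets of slot $t$ are functions of $M^t$, and $(c)$ is subadditivity of entropy.

Take the expectation of~\eqref{eq:fano} under $Q^L$ and average over $t=1,\dots,N$. Note that $\sum_{t=1}^N\phi_{t+1}\ge\sum_{t=1}^N\phi_t-\phi_1$. By~\eqref{eq:bw}, the averages of $\phi_t$ are bounded. So along a subsequence of $N$, the averages of $\phi_t$ and $\epsilon_t$ converge to some $\phi$ and $\epsilon$. We obtain $\E_{P^L}\{\epsilon\}\le P_E$ and
\begin{equation}
RL(1-\E_{Q^L}\{\epsilon\})-1\le Lc(Q)+\E_{Q^L}\{\phi(\bA^-)-\phi(\bA^+)\}.
\label{eq:avg}
\end{equation}
By F1, $\phi$ restricts to a member of $\Gamma(\{1,\dots,L\}\times\cV)$. By~\eqref{eq:bw}, its values on single packets satisfy $\sum_i\phi(i,j,s)\le LS_j$.

\textit{Step 2: one group.} For $B\subseteq\cV$, define
\begin{align*}
h_i(B)=\E_{Q^L}\{&\phi(A_1^-,\dots,A_{i-1}^-,B,A_{i+1}^+,\dots,A_L^+)\\
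&-\phi(A_1^-,\dots,A_{i-1}^-,\emptyset,A_{i+1}^+,\dots,A_L^+)\},
\end{align*}
and let $h=\frac1L\sum_ih_i$. By F1, $h_i\in\Gamma(\cV)$. By submodularity, $h_i(j,s)\le\phi(i,j,s)$. Hence $h\in\cH$. Replace $A_i^+$ by $A_i^-$ for $i=1,\dots,L$ in turn. As $A_i$ is independent of the other patterns,
\[
\E_{Q^L}\{\phi(\bA^-)-\phi(\bA^+)\}=\sum_{i=1}^L\E_Q\{h_i(A^-)-h_i(A^+)\}.
\]
Therefore~\eqref{eq:avg} becomes
\begin{equation}
R(1-\E_{Q^L}\{\epsilon\})-\frac1L\ \le\ \E_Q\{f_h\}\ \le\ C(Q),\qquad C(Q)=\max_{h'\in\cH}\E_Q\{f_{h'}\}.
\label{eq:single}
\end{equation}

\textit{Step 3: change of measure.} Suppose $C(Q)<R$. By~\eqref{eq:single}, there is $\delta>0$ such that $\E_{Q^L}\{\epsilon\}\ge\delta$ for all large $L$ and all codes. Since $0\le\epsilon\le1$, for any $\eta>0$ we have
\[
P_E\ge\E_{P^L}\{\epsilon\}\ge e^{-L(D(Q\|P)+\eta)}\left(\delta-Q^L\Big\{\frac1L\sum_i\log\frac{Q(A_i)}{P(A_i)}>D(Q\|P)+\eta\Big\}\right).
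\]
The last probability tends to zero by the law of large numbers. Thus $E(R)\le D(Q\|P)$. With $Q$ ranging over the laws supported in the support of $P$,
\begin{align*}
E(R)\le\inf_{Q:\,C(Q)<R}D(Q\|P)
&\stackrel{(a)}{=}\sup_{\theta\ge0}\min_Q\left[D(Q\|P)+\theta(C(Q)-R)\right]\\
&\stackrel{(b)}{=}\sup_{\theta\ge0}\max_{h\in\cH}\min_Q\left[D(Q\|P)+\theta(\E_Q\{f_h\}-R)\right]\\
&\stackrel{(c)}{=}\max_{\theta\ge0,\ h\in\cH}\Psi(\theta,h).
\end{align*}
For $(a)$, both $C$ and $D(\cdot\|P)$ are convex and continuous, and the point mass at $\emptyset$ has $C=0<R$. Mixing with it shows that the constraint may be relaxed to $C(Q)\le R$, and it also gives Slater's condition for Lagrange duality. Step $(b)$ is the minimax theorem, since the bracket is convex in $Q$ and affine in $h$ on compact convex sets. Step $(c)$ is Lemma I(1).

\textit{Step 4: restricted families.} Suppose that, for every code of some family, the first inequality of~\eqref{eq:single} holds with an $h$ in a fixed compact convex set $\cH'\subseteq\cH$. Then Step 3 bounds the exponent of that family by $\max_{\theta\ge0,\,h\in\cH'}\Psi(\theta,h)$.

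For a block code, the mutual information in~\eqref{eq:fano} is at most the total length of the segments of $M_t$ in $X_t[\bA]$. Average these lengths over $t$ and $i$, and divide by $r$. By~\eqref{eq:bw}, any subsequential limit is dominated by a schedule $w$. So we can take $\cH'=\{h_w:w\text{ is a schedule}\}$. Together with~\eqref{eq:block}, this proves the statement on $E_B(R)$.

\subsection*{2) Lower bound}
Fix $\theta\ge0$ and $h\in\cH_0$.

\textit{Step 1: decomposition.} Put $m(a)=h(\cV)-h(\cV\setminus\{a\})$ for $a\in\cV$, and $m(j,T_j)=S_j$. By F2, the function $g(B)=h(B)-\sum_{a\in B}m(a)$ lies in $\Gamma(\cV)$. On $\cW$, define
\[
v(j,0)=m(j,0),\qquad v(j,s)=m(j,s)-h(j,s-1)\quad(1\le s\le T_j).
\]
Monotonicity of $h$, \eqref{eq:H} and~\eqref{eq:H0} give $v\ge0$. Substituting $h(a)=g(a)+m(a)$, we get
\begin{align}
f_h(A)&=\sum_{a\in A}v(a)+g(A^-)+\Big[\sum_{a\in A^+}g(a)-g(A^+)\Big],\label{eq:dec}\\
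S_j&=\sum_{s=0}^{T_j}v(j,s)+\sum_{s=0}^{T_j-1}g(j,s).\label{eq:len}
\end{align}

\textit{Step 2: letters.} Fix a small $\eta>0$. A \textit{letter} is a triple $(V,Z,U)$ of independent random vectors, chosen together with a scale $\kappa>0$ as follows.
\begin{itemize}
\item $Z=(Z_a)_{a\in\cV}$ has each $Z_a$ uniform on its alphabet, and $H(Z_B)/\kappa$ is close to $(1-2\eta)g(B)$ for all $B$. This is possible by F3. We identify the alphabet of each $Z_a$ with a cyclic group. Taking independent copies of $Z$ makes $\kappa$ as large as desired.
\item $U=(U_a)_{a\in\cV}$ is uniform on the product of these groups.
\item $V=(V_a)_{a\in\cW}$ has independent uniform components, with $H(V_a)/\kappa$ close to $(1-2\eta)v(a)$. This is possible for large $\kappa$.
\end{itemize}
Define
\[
\tilde f(A)=\frac1\kappa\Big[H(V_A)+H(Z_{A^-})+\sum_{a\in A^+}H(Z_a)-H(Z_{A^+})\Big].
\]
By~\eqref{eq:dec} and~\eqref{eq:len}, the approximations can be made so close that $|\tilde f-(1-2\eta)f_h|\le\eta$ and
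\begin{equation}
\sum_{s=0}^{T_j}H(V_{j,s})+\sum_{s=0}^{T_j-1}H(Z_{j,s})\le\kappa(1-\eta)S_j .
\label{eq:fit}
\end{equation}

\textit{Step 3: encoding.} Fix $L$, take a large integer $n$, and let $r=n\kappa$. A codeword consists of $n$ letters for each of the $L$ groups. Draw two independent codebooks, each with $\lceil e^{rRL}\rceil$ codewords made of i.i.d. letters. One is used for odd $t$ and the other for even $t$.

Fix a group and one of the $n$ positions, and write $(V^t,Z^t,U^t)$ for the letter selected there by $M_t$. Letters with $t\le0$ are zero. For this position, the packet of path $j$ in slot $t$ contains
\begin{equation}
V^{t-s}_{j,s}\quad(0\le s\le T_j)\qquad\text{and}\qquad Z^{t-s}_{j,s}+U^{t-s-1}_{j,s}\quad(0\le s<T_j).
\label{eq:enc}
\end{equation}
This rule is causal. By~\eqref{eq:fit}, the $n$ positions occupy a length of at most $r(1-\eta)S_j$.

\textit{Step 4: decoding $M_t$ when $M_{t-1}$ is known.} The decoder can subtract $U^{t-1}$. By~\eqref{eq:enc}, a group with the pattern $A$ then reveals, in each position,
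\[
V^t_A,\qquad Z^t_{A^-},\qquad (Z^{t+1}+U^t)_{A^+}.
\]
The codeword of $M_{t+1}$ comes from the other codebook. Over the ensemble, $Z^{t+1}$ is therefore i.i.d. noise, independent of $M_t$ and of its codebook. The mutual information between $(V^t,Z^t,U^t)$ and the three revealed vectors is exactly $\kappa\tilde f(A)$.

For fixed $\bA$, we thus have $n$ uses of a discrete memoryless channel with mutual information $\kappa\sum_i\tilde f(A_i)$, and a random code whose rate tends to $\kappa RL$. If $\sum_i\tilde f(A_i)>RL$, the ensemble error probability tends to zero as $n\to\infty$~\cite{Cover}. There are finitely many $\bA$ and two parities of $t$. Hence, for every large $n$, some pair of codebooks makes all these error probabilities at most $e^{-L^2}$. By the Chernoff bound, the present step fails with probability at most
\[
q_L=\left(e^{\theta R}\,\E_P\{e^{-\theta\tilde f}\}\right)^L+e^{-L^2}.
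\]

\textit{Step 5: stopping error propagation.} Let $T=\max_jT_j$, $S_{\min}=\min_jS_j$ and $K=\lceil2(T+1)RL/(\eta S_{\min})\rceil$. For each $k\ge1$, split $M_{kK}$ into $K$ pieces of length $rRL/K+O(1)$. Assign one piece to each of the slots $kK+1,\dots,kK+K$. The piece assigned to slot $t$ is copied into $X_{i,j,t+s}$ for all $i$ and all $(j,s)\in\cW$.

A packet holds at most $T+1$ pieces, and for large $n$ they fit in its unused length $r\eta S_j$. A piece is lost only if all $L$ patterns of its slot are empty. This has probability $P(\emptyset)^L$, which is at most $q_L$ because $\tilde f(\emptyset)=0$.

To decode $M_t$ for $t\ge2K$, take the largest $k$ with $(k+1)K\le t$. Recover $M_{kK}$ from its pieces, and then apply Step 4 to $M_{kK+1},\dots,M_t$ in turn. For $t<2K$, apply Step 4 from the start of the stream. Only the windows of slots up to $t$ are used, so the deadline is met. At most $K$ pieces and $2K$ decoding steps are involved, and hence $P_E\le3Kq_L$. Since $K=O(L)$,
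\[
E(R)\ge-\theta R-\log\E_P\{e^{-\theta\tilde f}\}.
\]
Letting $\eta\to0$ gives $E(R)\ge\Psi(\theta,h)$.

\section{Proof of Lemma II}
\label{app:L2}
For $\xi\ge0$, consider the transition probabilities $q(x'|x)=p(x'|x)e^{\xi x'}/z_x$. The derivative of $\log(z_1/z_0)$ in $\xi$ is $q(1|1)-q(1|0)$. It lies in $(0,1)$ because $p(1|1)>p(1|0)$. Hence the left side of the first equation in~\eqref{eq:xi} increases strictly from $1$ to $\infty$. Also, $\lambda$ increases with $\xi$, and $0<\lambda<\xi$ for $\xi>0$. The claims on $\xi$ and $l$ follow.

Let $Q$ be the law of $T+1$ consecutive states of the stationary chain with transitions $q$. Its odds of a loss are
\[
\frac{q(1|0)}{q(0|1)}=\frac{\pi}{1-\pi}\,e^\xi\,\frac{z_1}{z_0}=\frac{\alpha}{1-\alpha}.
\]
Therefore
\begin{align*}
\frac{Q(x_0,\dots,x_T)}{P(x_0,\dots,x_T)}
&=\frac{1-\alpha}{1-\pi}\left(e^\xi\frac{z_1}{z_0}\right)^{x_0}\prod_{s=1}^T\frac{e^{\xi x_s}}{z_{x_{s-1}}}\\
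&=\frac{1-\alpha}{1-\pi}\,z_0^{-T}\exp\Big(\xi x_0+\lambda\sum_{s=1}^{T-1}x_s+\xi x_T\Big).
\end{align*}
So $Q=Q_\alpha$. Taking the mean of the logarithm under $Q$ gives $D(Q_\alpha\|P)=u(\alpha)$.

As $\tau\to0$, we have $z_0=1+\mu_g\tau(e^\xi-1)+o(\tau)$ and $z_1=e^\xi[1-\mu_b\tau(1-e^{-\xi})]+o(\tau)$. In the limit, $e^{2\xi}=\alpha\mu_b/((1-\alpha)\mu_g)$ and $\lambda/\tau\to\mu_b(1-e^{-\xi})+\mu_g(e^\xi-1)$. Then $u(\alpha)$ tends to
\[
2\xi\alpha+\log\frac{1-\alpha}{1-\pi}+\Delta\left[\alpha\mu_b(1-e^{-\xi})-(1-\alpha)\mu_g(e^\xi-1)\right],
\]
which equals~\eqref{eq:cont}.

\section{Proof of Theorem II and Corollary I}
\label{app:T2}
\noindent 1) By Lemma II, the equation $l_j(\alpha_j)=\theta S_j$ defines $\alpha_j$ as a continuous, strictly increasing function of $\theta>0$ with range $(\pi_j,1)$. So exactly one $\theta$ gives $\sum_jS_j(1-\alpha_j)=R$. By~\eqref{eq:u}, the function $w$ in~\eqref{eq:w} is a schedule.

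Let $Q$ be the product over $j$ of the laws $Q_{\alpha_j}$. Its factors are stationary, so it is balanced, and $c(Q)=R$. Since $w(A)=\sum_jS_j-\sum_{j,s}w(j,s)x_{j,s}$, equation~\eqref{eq:tilt} says that $Q=P_{\theta,h_w}$. By Lemma I(2),
\[
\Psi(\theta',h')\le D(Q\|P)=\Psi(\theta,h_w)\qquad\text{for all }\theta'\ge0,\ h'\in\cH.
\]
Theorem I now gives $E(R)=E_B(R)=D(Q\|P)=\sum_ju_j(\alpha_j)$. The law $P$ has full support, so by Lemma I(2) and I(3), $(\theta,h_w)$ is the only maximizer over $[0,\infty)\times\cH$. In particular, $w$ is the only optimal schedule.

\noindent 2) Take any allocation. Give each path in use the law $Q_\alpha$ if $\pi_j<\alpha$, and its own law otherwise. The product law is balanced, and its throughput is at most $S(1-\alpha)=R$. Hence $E(R)\le E_{sp}(R)\le\sum_ju_j(\alpha)$. For the stated allocation, part 1 applies to the paths in use with $\alpha_j=\alpha$, and gives equality.

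\noindent 3) To prove Corollary I, let $P_k\to P_0$, and let $(\theta_k,h_k)$ maximize $\Psi$ over $[0,\infty)\times\cH$ for the law $P_k$. For large $k$, these pairs lie in a fixed compact set. As $\Psi$ is jointly continuous in $(P,\theta,h)$, every limit point is a maximizer for $P_0$. By uniqueness, $h_k\to h_w$. Since $w>0$, the inequalities in~\eqref{eq:H0} are strict at $h_w$. Thus $h_k\in\cH_0$ for large $k$, and the first two inequalities of~\eqref{eq:main} are equalities.

\section{Proof of Theorem III}
\label{app:T3}
Because $\theta>0$ and $w>0$, we may vary $\theta$, and move weight between $(j,s)$ and $(j,s')$, in both directions. The first-order conditions say that $\E_Q\{w(A)\}=R$ and that $Q\{(j,s)\in A\}$ does not depend on $s$. Hence $c(Q)=R$, and $\E_Q\{w'(A)\}=R$ for every schedule $w'$.

Define the linear functional $\Lambda(h)=\E_Q\{h(A^-)-h(A^+)\}$. Condition~\eqref{eq:ineq} says that $\Lambda\le0$ on $\Gamma(\cV)$. We have $\Lambda(h_{w'})=0$ for every schedule $w'$, and Lemma I(1) reads
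\begin{equation}
\Psi(\theta',h)=D(Q\|P)+\theta'\Lambda(h)-D(Q\|P_{\theta',h}).
\label{eq:crit}
\end{equation}
In particular, $E_B(R)=\Psi(\theta,h_w)=D(Q\|P)$.

If~\eqref{eq:ineq} holds, then~\eqref{eq:crit} and the upper bound of Theorem I give $E(R)\le E_B(R)$. If it fails, choose $g\in\Gamma(\cV)$ with $\Lambda(g)>0$. The inequalities in~\eqref{eq:H} and~\eqref{eq:H0} are strict at $h_w$, so $h_w+\eta g\in\cH_0$ for small $\eta>0$. The derivative of $\Psi(\theta,h_w+\eta g)$ at $\eta=0$ is $\theta\Lambda(g)>0$. The lower bound of Theorem I gives $E(R)>E_B(R)$.

Now let $P$ be invariant under time reversal. By~\eqref{eq:crit}, every maximizing pair $(\theta',w')$ has $P_{\theta',h_{w'}}=Q$. The reversal of $w$ is also maximizing, so $Q$ is invariant under reversal. Let $\sigma$ be the map $(j,s)\mapsto(j,T_j-1-s)$ on $\cV$. If $\hat A$ is the reversal of $A$, then $\hat A^-=\sigma(A^+)$ and $\hat A^+=\sigma(A^-)$. Hence $\Lambda(g\circ\sigma)=-\Lambda(g)$.

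Thus~\eqref{eq:ineq} holds \textit{iff} $\Lambda=0$ on $\Gamma(\cV)$. This is the case if $Q$ is balanced. Conversely, $\Gamma(\cV)$ contains the functions
\begin{equation}
g_B(C)=\one\{B\cap C\neq\emptyset\},\qquad\emptyset\ne B\subseteq\cV,
\label{eq:rep}
\end{equation}
which arise from repeating one random variable on $B$. If $\Lambda$ vanishes on them, then $A^-$ and $A^+$ avoid each set $B$ with the same probability. By inclusion-exclusion, they have the same law.

\section{Proof of Corollary II}
\label{app:C2}
\textbf{Sketch of the proof:} A convexity argument shows that the best schedule uses every slot. We then show that its law $Q$ is not balanced and apply Theorem III.

\textbf{Proof:} Let $\alpha=1-R/S_1>\beta\pi$. In the variables $\nu_s=\theta w(1,s)\ge0$, the scheduling problem is to maximize
\[
\alpha\sum_{s=0}^T\nu_s-\log\E_P\Big\{\exp\sum_{s=0}^T\nu_sx_s\Big\}.
\]
Take a maximizer. Let $Q\propto P\exp(\sum_s\nu_sx_s)$, regarded as a joint law of the losses and the hidden states. Let $I=\{s:\nu_s>0\}$. The optimality conditions are
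\begin{equation}
Q\{x_s=1\}\ge\alpha\ \text{ for all }s,\qquad\text{with equality for }s\in I.
\label{eq:kkt}
\end{equation}
As $\alpha>\beta\pi$, the set $I$ is not empty.

\noindent 1) We show that $I=\{0,\dots,T\}$. Expand $\exp(\sum_s\nu_sx_s)=\prod_{s\in I}(1+(e^{\nu_s}-1)x_s)$. This expresses $Q$ as a mixture, over $B\subseteq I$, of the laws $P(\cdot\mid x_s=1\text{ for all }s\in B)$. For the hidden chain, the condition is the same as being in the bad state on $B$.

Put $k(d)=\pi+(1-\pi)\rho^d$. Under the conditional law, the probability of the bad state at $s$ is $\pi$ if $B=\emptyset$. Otherwise it is $k(\min B-s)$ for $s\le\min B$, and $k(s-\max B)$ for $s\ge\max B$. Between consecutive elements $a\le s\le b$ of $B$, it is
\[
\frac{k(s-a)k(b-s)}{k(b-a)}=\frac{\pi^2+(1-\pi)^2\rho^{b-a}+\pi(1-\pi)(\rho^{s-a}+\rho^{b-s})}{k(b-a)} .
\]
Each of these expressions is convex in $s$. So $\psi(s)=Q\{\text{bad state at }s\}$ is convex between consecutive elements of $I$. It is also non-decreasing up to $\min I$ and non-increasing from $\max I$ on.

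For any $s\notin I$, there is therefore $s'\in I$ with $\psi(s)\le\psi(s')$. Under $Q$, a packet sent in the bad state is lost with probability $\beta$ at $s$, and with probability $\beta e^{\nu_{s'}}/(1-\beta+\beta e^{\nu_{s'}})>\beta$ at $s'$. Thus
\[
Q\{x_s=1\}=\beta\psi(s)\le\beta\psi(s')<Q\{x_{s'}=1\}=\alpha,
\]
which contradicts~\eqref{eq:kkt}.

\noindent 2) A stationary two-state chain is reversible, so $P$ is invariant under time reversal. By Theorem III, it remains to show that $Q$ is not balanced.

For a string $y=(y_0,\dots,y_{T-1})$ of consecutive loss indicators, let $p^+(y)$ and $p^-(y)$ be the conditional probabilities, under the original process, of a loss in the slot after it and in the slot before it. Every $y$ has positive probability. If $Q$ were balanced, then for every $y$,
\[
e^{\sum_{s<T}\nu_sy_s}\left[1+(e^{\nu_T}-1)p^+(y)\right]=e^{\sum_{s<T}\nu_{s+1}y_s}\left[1+(e^{\nu_0}-1)p^-(y)\right].
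\]
Restrict to $y_0=1$. A loss reveals the bad state, so $p^-(y)=\beta k(1)$ is constant. Hence $\log[1+(e^{\nu_T}-1)p^+(y)]$ is an affine function of $y_1,\dots,y_{T-1}$. As $T\ge3$, these variables include $y_{T-2}$. When $y_{T-1}=1$, we have $p^+(y)=\beta k(1)$, so the coefficient of $y_{T-2}$ is zero. Since $\nu_T>0$, it follows that $p^+(y)$ does not depend on $y_{T-2}$ when $y_{T-1}=0$ either.

This is false. Let $b$ be the probability of the bad state at $T-2$ given $y_0,\dots,y_{T-2}$. It equals $1$ if $y_{T-2}=1$, and is less than $1$ otherwise. For $y_{T-1}=0$, the value $p^+(y)/\beta$ is obtained from $b$ by applying $b\mapsto\pi+\rho(b-\pi)$, then $b\mapsto b(1-\beta)/(1-b\beta)$, and then the first map again. Both maps are strictly increasing, because $\rho>0$ and $\beta<1$.

\section{Proof of Theorem IV and Corollary III}
\label{app:T4}
\textbf{Sketch of the proof:} We encode $g$ in a function $h^\star$. We then build a stationary law $P$ whose tilt by $f_{h^\star}$ is balanced. By Lemma I, only $h^\star$ can reach the sphere-packing bound.

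\textbf{Proof:} Identify $\cV$ with $F=\{1,\dots,J\}$, and write $[n]=\{1,\dots,n\}$. A pattern is a pair $(y,y')$ of subsets of $F$, namely the working paths in two consecutive slots. We have $f_h(y,y')=|y'|+h(y)-h(y')$, and a law is balanced \textit{iff} its two marginals agree.

\noindent 1) \textit{The function $h^\star$.} Define
\[
h^\star(y)=\frac{g(y\cap[n])}{2g([n])}+\frac{n-1}{2n}\,|y\cap[n]|+\one\{n+1\in y\}.
\]
Its values on singletons are at most $1$. If $g\in\Gamma([n])$, then $h^\star\in\cH$ by F1. Conversely, let $h^\star\in\cH$. The tight part of its restriction to $[n]$ is a positive multiple of the tight part of $g$. So the latter is in $\Gamma([n])$, by F1 and F2. Adding back a non-negative modular function gives $g\in\Gamma([n])$. Thus
\begin{equation}
h^\star\in\cH\quad\textit{iff}\quad g\in\Gamma([n]).
\label{eq:equiv}
\end{equation}
Moreover, $h^\star(F)=J/2$, and
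\[
2h^\star(y)-|y|=\left[\frac{g(y\cap[n])}{g([n])}-\frac{|y\cap[n]|}{n}\right]+\one\{n+1\in y\}-\one\{n+2\in y\}.
\]
The bracket lies strictly between $-1$ and $1$. Hence $\big|2h^\star(y)-|y|\big|<2\le J/2$.

Let $z=2^{2n\,g([n])}$, and define the positive integers
\[
a(y)=z^{h^\star(y)},\qquad b(y)=z^{|y|-h^\star(y)},\qquad G=z^{J/2}.
\]
Then $a(\emptyset)=b(\emptyset)=1$ and $a(F)=b(F)=G>z$. Also,
\begin{equation}
\frac1G<\frac{a(y)}{b(y)}<G,\qquad z^{f_{h^\star}(y,y')}=a(y)b(y').
\label{eq:ab}
\end{equation}

\noindent 2) \textit{The loss process.} A \textit{circulation} is a non-negative rational matrix $N(y,y')$ in which each row sum equals the corresponding column sum. Put
\[
\tilde N(y,y')=a(y)N(y,y')b(y'),\qquad \partial N(y)=\sum_{y'}\left[\tilde N(y,y')-\tilde N(y',y)\right].
\]
The entries of $\partial N$ sum to zero. We claim that every rational vector with zero sum equals $\partial N$ for some circulation $N$.

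For $y\notin\{\emptyset,F\}$, let $C_y$ be the unit flow around the cycle $\emptyset\to y\to F\to\emptyset$, and let $C'_y$ be the unit flow in the opposite direction. Both $\partial C_y$ and $\partial C'_y$ are supported on $\{\emptyset,y,F\}$. With $a=a(y)$ and $b=b(y)$, we have by~\eqref{eq:ab}
\begin{align*}
\partial C_y(y)&=aG-b>0,&\partial C_y(\emptyset)&=b-G,\\
\partial C'_y(y)&=a-bG<0,&\partial C'_y(\emptyset)&=G-a.
\end{align*}
So non-negative rational multiples of these cycles can match any given vector outside $\{\emptyset,F\}$. The remainder is a multiple of the vector that is $1$ at $\emptyset$ and $-1$ at $F$.

To match the remainder, consider the circulation $(bG-a)C_y+(aG-b)C'_y$. Its image under $\partial$ is supported on $\{\emptyset,F\}$, and the value at $\emptyset$ is
\[
(bG-a)(b-G)+(aG-b)(G-a).
\]
For $y=\{n+1\}$ we have $(a,b)=(z,1)$, and this value is $G(G-z)(z-1)>0$. For $y=\{n+2\}$ we have $(a,b)=(1,z)$, and the value is its negative. Both signs are available, and the claim follows.

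Let $N_0$ be the all-ones matrix. Use the above procedure to compute a circulation $N_1$ with $\partial N_1=-\partial N_0$, and put $N=N_0+N_1$. Both $N$ and $\tilde N$ are circulations with positive entries. Normalize $N$ to a probability law $Q$, and $\tilde N$ to a probability law $P$. The marginals of $P$ agree, so $P$ is the law of two consecutive states of a stationary Markov chain with positive rational transition probabilities. This chain is the loss process of a group. We set $R=c(Q)$, which is positive and rational.

\noindent 3) \textit{The exponent.} By~\eqref{eq:ab}, $Q=P_{\theta^\star,h^\star}$ with $\theta^\star=\log z$. Since $Q$ is balanced, Lemma I(2) gives $\Psi(\theta^\star,h^\star)=D(Q\|P)$. The same lemma bounds this value by $D(Q'\|P)$ for every balanced $Q'$ with $c(Q')\le R$. Hence $E_{sp}(R)=D(Q\|P)$. By Lemma I(2) and I(3),
\begin{equation}
\Psi(\theta,h)<E_{sp}(R)\qquad\text{whenever }(\theta,h)\ne(\theta^\star,h^\star).
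\label{eq:strict}
\end{equation}
The maximum in~\eqref{eq:exact} is attained. So $E(R)=E_{sp}(R)$ \textit{iff} $h^\star\in\cH$. With~\eqref{eq:equiv}, this proves Theorem IV.

\noindent 4) \textit{Linear codes.} Ingleton's inequality~\cite{Ingleton} states that four linear functions of a uniform vector over a finite field satisfy
\begin{equation}
I(Z_3;Z_4)\le I(Z_3;Z_4|Z_1)+I(Z_3;Z_4|Z_2)+I(Z_1;Z_2).
\label{eq:ing}
\end{equation}
It is a linear inequality in the entropy function, and modular functions satisfy it with equality. A well-known violation takes $Z_1,Z_2$ to be independent fair bits, and $Z_3,Z_4$ to be their minimum and maximum. The right side is then zero and the left side is positive.

The convex cone $\Gamma([4])$ has full dimension, since the functions~\eqref{eq:rep} are linearly independent. Its rational points are therefore dense in it. After scaling, we obtain an integer-valued $g\in\Gamma([4])$ that violates~\eqref{eq:ing}. The instance built from $g$ has $J=6$ and $E(R)=E_{sp}(R)$, and $h^\star$ violates~\eqref{eq:ing} on the elements $1,2,3,4$.

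Now take a linear code. Conditioned on earlier messages and on any set of packets, the remaining packets are affine functions of a uniform vector, so their entropy function obeys~\eqref{eq:ing}. The function $h$ in Step 2 of the upper bound in appendix~\ref{app:T1} is a limit of non-negative combinations of such functions. It therefore lies in the compact convex set $\cH'$ of those members of $\cH$ that satisfy~\eqref{eq:ing}. Since $h^\star\notin\cH'$, Step 4 of that bound and~\eqref{eq:strict} give
\[
E_{lin}(R)\le\max_{\theta\ge0,\ h\in\cH'}\Psi(\theta,h)<E_{sp}(R)=E(R).
\]

\noindent 5) \textit{Undecidability.} Yashfe~\cite[Theorem 1]{Yashfe} proves that no algorithm decides, given $n$ and an integer-valued set function $g$ on $[n]$, whether $g\in\Gamma([n])$. The question is trivial if $n=1$, if $g=0$, or if $g$ is not a polymatroid. In every other case, Theorem IV reduces it to deciding whether $E(R)=E_{sp}(R)$. This completes the proof of Corollary III.

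\begin{thebibliography}{99}
\bibitem{Nguyen} T. Nguyen and A. Zakhor, ``Path diversity with forward error correction (PDF) system for packet switched networks,'' in \emph{IEEE INFOCOM}, 2003, pp. 663--672.
\bibitem{Fashandi} S. Fashandi, S. Oveis Gharan, and A. K. Khandani, ``Path diversity over packet switched networks: Performance analysis and rate allocation,'' arXiv:0805.2185, 2008.
\bibitem{Kurant} M. Kurant, ``Exploiting the path propagation time differences in multipath transmission with FEC,'' arXiv:0901.1479, 2009.
\bibitem{Martinian} E. Martinian and C.-E. W. Sundberg, ``Burst erasure correction codes with low decoding delay,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 10, 2004.
\bibitem{Badr} A. Badr, P. Patil, A. Khisti, W.-T. Tan, and J. Apostolopoulos, ``Layered constructions for low-delay streaming codes,'' arXiv:1308.3827, 2013.
\bibitem{Fong} S. L. Fong, A. Khisti, B. Li, W.-T. Tan, X. Zhu, and J. Apostolopoulos, ``Optimal streaming codes for channels with burst and arbitrary erasures,'' arXiv:1801.04241, 2018.
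\bibitem{Vajha} M. Vajha, V. Ramkumar, M. Jhamtani, and P. V. Kumar, ``On the performance analysis of streaming codes over the Gilbert-Elliott channel,'' arXiv:2005.06921, 2020.
\bibitem{Su} P.-W. Su, Y.-C. Huang, S.-C. Lin, I-H. Wang, and C.-C. Wang, ``Random linear streaming codes in the finite memory length and decoding deadline regime---Part I: Exact analysis,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{Huang} K. Huang, W. Guan, X. Wang, J. Zhang, and K. Cai, ``On the analysis of random linear streaming codes in stochastic channels,'' arXiv:2509.01894, 2025.
\bibitem{Leong} D. Leong and T. Ho, ``Erasure coding for real-time streaming,'' arXiv:1207.3582, 2012.
\bibitem{Leong2} D. Leong, A. Qureshi, and T. Ho, ``On coding for real-time streaming under packet erasures,'' in \emph{IEEE ISIT}, 2013.
\bibitem{Khisti} A. Khisti and S. Draper, ``The streaming-DMT of fading channels,'' arXiv:1301.2180, 2013.
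\bibitem{Yashfe} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
\bibitem{DFZ} R. Dougherty, C. Freiling, and K. Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 8, 2005.
\bibitem{ChanGrant} T. Chan and A. Grant, ``Dualities between entropy functions and network codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 10, 2008.
\bibitem{Dembo} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 6, 1997.
\bibitem{MC} F. Mat\'u\v{s} and L. Csirmaz, ``Entropy region and convolution,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 11, 2016; arXiv:1310.5957.
\bibitem{ChanYeung} T. H. Chan and R. W. Yeung, ``On a relation between information inequalities and group theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 7, 2002.
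\bibitem{Grenander} U. Grenander, ``Stochastic processes and statistical inference,'' \emph{Arkiv f\"or Matematik}, vol. 1, 1950.
\bibitem{Gilbert} E. N. Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell Syst. Tech. J.}, vol. 39, 1960.
\bibitem{Sahai} A. Sahai, ``Why do block length and delay behave differently if feedback is present?'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 5, 2008.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 3, 1978.
\bibitem{CEG} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 5, 1979.
\bibitem{Cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006, ch. 7.
\bibitem{Ingleton} A. W. Ingleton, ``Representation of matroids,'' in \emph{Combinatorial Mathematics and its Applications}. Academic Press, 1971, pp. 149--167.
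\end{thebibliography}

\end{document}
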